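\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Corol}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmrk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\bf Uniform convergence and agnostic learning under covariance-type weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
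This paper determines which classes of predictors obey a distribution-free uniform law of large numbers when the dependence of the data is controlled only through covariances. We work with the $\alpha$- and $\rho$-mixing coefficients that involve a single future observation.
For every bounded loss class, the worst-case uniform deviation under summable coefficients is given by a bracketing norm in kernel spaces, up to absolute constants and an additive term $n^{-1/2}$.
For classification, a discrepancy $\omega(\cH)$ takes the place of the VC dimension. If $\omega(\cH)>0$, empirical risk minimization converges at a power of the pointwise rate. If $\omega(\cH)=0$, the class fits pure noise at every sample size, however fast the coefficients decay, and no learner with outputs in a VC class succeeds.
For ReLU networks of any fixed architecture on $\R^d$, $d\ge2$, with unbounded weights, the exact rate is $n^{-1/(d+1)}$.

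\medskip

\noindent{\em Keywords:} Uniform convergence, agnostic learning, weak dependence, discrepancy, deep neural networks, convergence rate.

\section{Introduction}
For independent and identically distributed (i.i.d.) observations, uniform convergence, agnostic learnability and finiteness of the Vapnik--Chervonenkis (VC) dimension are equivalent. Extending this theory to dependent data was posed as an open problem in \cite{Vid}; see also \cite{SK}.
The answer is known when dependence is measured in total variation. The VC dimension then remains the right parameter; see \cite{ND}, \cite{Yu}, \cite{KV} for $\beta$-mixing processes and \cite{Dob} for Dobrushin's condition.
Much less is known when dependence is measured by covariances, as with $\alpha$- and $\rho$-mixing coefficients. These give a deviation inequality for each fixed predictor, but no comparison in total variation with an independent sample.

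\medskip

Let $Z_1,\ldots,Z_n$ be observations of a stationary process with values in $\cZ$, with marginal law $P$ and empirical measure $P_n$. For a class $\cF$ of loss functions $f:\cZ\to[0,1]$, the uniform deviation is
\begin{equation}
\Delta_n=\sup_{f\in\cF}|P_nf-Pf|.
\end{equation}
In classification, $\cZ=\cX\times\{0,1\}$, $\cH$ is a class of maps $h:\cX\to\{0,1\}$, and $\cF$ consists of the losses $\ell_h(x,y)=\ind\{h(x)\neq y\}$, $h\in\cH$. The risk and the excess risk of a classifier $g$ are
\begin{equation}
R(g)=P\ell_g,\qquad \cE(g)=R(g)-\inf_{h\in\cH}R(h).
\end{equation}
An empirical risk minimizer (ERM) $\widehat h_n$ over $\cH$ satisfies $\cE(\widehat h_n)\le2\Delta_n$. We ask for which classes these quantities tend to zero at a rate that depends on the process only through its dependence coefficients, and what that rate is.

\medskip

Several sufficient conditions are available. Finite classes and sup-norm coverings are used under $\alpha$-mixing in \cite{MM} and \cite{SC}. Bracketing is used in \cite{AP}, and in \cite{DM} under $\beta$- and $\rho$-mixing. Hilbert space structure is exploited in \cite{Rio} for ellipsoids and in \cite{SHS} for support vector machines.
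In another direction, \cite{AN} proved that a countable VC class obeys the uniform law along every stationary ergodic process, and \cite{vH} characterized the separable classes with this property. These last two results concern one process at a time and give no rate.
However, to our knowledge, no necessary and sufficient condition for a distribution-free rate has been obtained under a coefficient of covariance type.

\medskip

We obtain such a condition for the coefficients that involve a single future observation (Definition \ref{def_coef}). The $\alpha$-coefficients of this kind are used in \cite{Rio} and \cite{SHS}, and their total variation counterparts in \cite{Duc} and \cite{Zie}. Our contributions are the following.
\begin{itemize}
\item[(i)] \textbf{The rate for general loss functions}. For every bounded class, the largest value of $\E\Delta_n$ under summable coefficients is of order $\inf_\varepsilon\{\varepsilon+W(\varepsilon)/\sqrt n\}$, up to an additive $n^{-1/2}$. Here $W(\varepsilon)$ is the norm needed to bracket the class, with accuracy $\varepsilon$, in a kernel space adapted to the marginal law.
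\item[(ii)] \textbf{Characterization of the learnable classes}. Uniform convergence, learnability by ERM, and learnability by any rule with outputs in a VC class are all equivalent to $\omega(\cH)>0$. In words, $\cH$ must not label one arbitrarily good expander by $0$ and another, on the same vertices, by $1$. The condition is the same for $\alpha$ and $\rho$, and for every positive rate of decay.
\item[(iii)] \textbf{A dichotomy}. Under summable coefficients, the worst-case value of $\E\Delta_n$ in classification either stays at least $1/2$ or decays polynomially.
\item[(iv)] \textbf{Application to deep neural networks}. For ReLU classifiers with a fixed architecture on $\R^d$, $d\ge2$, the worst-case uniform deviation and excess risk of ERM are of exact order $n^{-1/(d+1)}$. The exponent does not depend on the depth or the width. No learner at all has a rate better than $n^{-1/d}/\log n$.
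\end{itemize}

Two limits of these results should be stated. First, the upper bounds hold a fortiori under the original coefficients of \cite{Ros}, which involve the whole future, but we do not claim necessity there. Second, learners with unrestricted outputs are not covered by (ii), and for them (iv) leaves a gap between the exponents $1/d$ and $1/(d+1)$.

\medskip

Section \ref{sec_not} fixes the notation and the dependence conditions, and Section \ref{sec_def} introduces $W$ and $\omega$. General losses are treated in Section \ref{sec_gen}, classification in Section \ref{sec_char}, and neural networks in Section \ref{sec_dnn}. The proofs are gathered in Section \ref{sec_proofs}.

\section{Notations and assumptions}\label{sec_not}
We write $Qf$ or $Q(f)$ for the integral of a scalar or vector-valued function $f$ against a measure $Q$. For a signed measure $S$, $\|S\|$ is the total mass of $|S|$. For a signed measure $Q$ on a product of two finite sets, the cut norm is $\|Q\|_\square=\max_{A,B}|Q(A\times B)|$. A learner is a measurable, possibly randomized, rule that maps the sample to a classifier $\widehat g_n$.

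\begin{Def}\label{def_coef}
For a stationary process $(Z_t)_{t\in\Z}$ and $k\ge1$, set
\[
\alpha(k)=\sup_{A,B}\big|\cov\big(\ind_A(Z_0),\ind_B(Z_k)\big)\big|,\qquad
\rho(k)=\sup_{U,f}\big|\mathrm{Corr}\big(U,f(Z_k)\big)\big|,
\]
where $A,B\subset\cZ$ are measurable, $f\in L^2(P)$, and $U$ is a square integrable function of the whole past $(Z_t)_{t\le0}$.
\end{Def}

Let $a=(a_k)_{k\ge1}$ be a sequence of positive numbers tending to zero; we call it a \emph{decay rate}. We use three families of stationary processes:
\[
\mathcal A(a)=\{\alpha(k)\le a_k\text{ for all }k\},\qquad
\mathcal R(a)=\{\rho(k)\le a_k\text{ for all }k\},\qquad
\mathcal S=\Big\{\sum_{k\ge1}\alpha(k)\le1\Big\}.
\]
The marginal law is arbitrary in each of them, and $\mathcal R(a)\subset\mathcal A(a)$. The families defined by the $\alpha$-coefficient between the whole past and $Z_k$, or by the maximal correlation between $Z_0$ and $Z_k$, lie between $\mathcal R(a)$ and $\mathcal A(a)$. Our characterization therefore applies to them as well.

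The upper bounds depend on the sample only through the pointwise rate $v_n$, defined by $v_n^2=\sup_A\var(P_n(A))$. Expanding the variance gives
\begin{equation}\label{eq_vn}
v_n^2\le\frac1n\Big(\frac14+2\sum_{k=1}^{n-1}\alpha(k)\Big).
\end{equation}
Thus $v_n\to0$ uniformly on $\mathcal A(a)$, and $v_n\le 3/(2\sqrt n)$ on $\mathcal S$. We consider the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] The class consists of measurable functions, and it has a countable subclass such that every member is the pointwise limit of a sequence from that subclass.
\item[\textbf{(A2)}] $\cX=\R^d$ with $d\ge2$, $\cH$ contains the indicators of all open halfspaces, and each $h\in\cH$ is a Boolean function of at most $p$ affine inequalities.
\end{itemize}
Assumption \textbf{(A1)} reduces all suprema to countable ones and provides a measurable ERM. It is imposed throughout on $\cF$, on $\cH$ and on every VC class. Assumption \textbf{(A2)} is used only in Section \ref{sec_dnn}.

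\section{Kernel brackets and quasirandom discrepancy}\label{sec_def}

\begin{Def}\label{def_W}
For $\varepsilon>0$, the \emph{kernel bracketing norm} $W(\varepsilon)\in[0,\infty]$ of $\cF$ is the infimum of the numbers $W$ with the following property. For every probability $P$ with finite support $\cZ_0\subset\cZ$, there is a map $\phi$ from $\cZ_0$ to the unit ball of a Euclidean space such that each $f\in\cF$ admits functions $f^\pm=c^\pm+\langle w^\pm,\phi\rangle$, with $c^\pm\in\R$, satisfying
\[
f^-\le f\le f^+\text{ on }\cZ_0,\qquad P(f^+-f^-)\le\varepsilon,\qquad\|w^\pm\|\le W.
\]
\end{Def}

The feature map may depend on $P$, and its dimension is unrestricted. If $N$ ordinary brackets of $L^1(P)$-size $\varepsilon$ cover $\cF$ for every $P$, using their endpoints as features gives $W(\varepsilon)\le\sqrt{2N}$.

\begin{Def}\label{def_omega}
The \emph{quasirandom discrepancy} of a class of classifiers $\cH$ is
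\[
\omega(\cH)=\inf\ \max_{b\in\{0,1\}}\|Q_b-\mu\otimes\nu\|_\square .
\]
The infimum runs over finite sets $\cX_0\subset\cX$ and $\cH_0\subset\cH$, probabilities $\mu$ on $\cX_0$ and $\nu$ on $\cH_0$, and probabilities $Q_0,Q_1$ on $\cX_0\times\cH_0$ such that $Q_b\{(x,h):h(x)=b\}=1$. We set $\inf\emptyset=1$.
\end{Def}

By the expander mixing lemma, the uniform law on the edges of a biregular bipartite graph with normalized second singular value $\lambda$ is within $\lambda$ of a product measure in cut norm. So $\omega(\cH)\le\lambda$ as soon as two such graphs on the same vertices carry only the label $0$ and only the label $1$, respectively.

Two classical parameters are related to $\omega$. Dropping the product measure and minimizing $\|Q_0-Q_1\|_\square$ gives the usual discrepancy, which is equivalent to the margin \cite{LS}. Discrepancy under product distributions corresponds to the statistical query dimension \cite{She}. In Definition \ref{def_omega}, $Q_b$ must be close to a product in cut norm, but it may sit on a set of very small product measure.

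\begin{rmrk}\label{rk_ex}
The following facts help to evaluate $\omega$.
\begin{itemize}
\item[(a)] The definition is symmetric in points and classifiers, so $\cH$ and its dual class have the same $\omega$.
\item[(b)] Suppose that for all $\mu,\nu$ there is a rectangle $A\times B$ with $\mu(A)\nu(B)\ge c$ on which $h(x)$ is constant. One of $Q_0,Q_1$ vanishes on it, so $\omega(\cH)\ge c$. In particular, $\omega(\cH)\ge1/(4N)$ if $N$ brackets of measure at most $1/2$ cover $\cH$ under every $\mu$.
\item[(c)] Suppose that $(2h(x)-1)\langle w_h,\phi(x)\rangle\ge\gamma$ for all $x,h$, with unit vectors $w_h,\phi(x)$. Then $2\gamma\le8\|Q_1-Q_0\|_\square$ by Grothendieck's inequality (recalled in Section \ref{sec_aux}), so $\omega(\cH)\ge\gamma/8$.
\item[(d)] The incidence graph of a projective plane of order $q$ and its bipartite complement have degrees $q+1$ and $q^2$, and both have second singular value $\sqrt q$. The lines of a disjoint union of planes of unbounded order thus form a class with VC dimension $2$ and $\omega=0$. This class is a familiar counterexample in range searching \cite{AHW} and in statistical query learning \cite{Fel}.
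\end{itemize}
\end{rmrk}

\section{Generalization bound for general loss functions}\label{sec_gen}
The next theorem shows that kernel brackets turn a pointwise bound into a uniform one, and that no other argument can do essentially better on $\mathcal S$. Set
\[
r_n=\inf_{\varepsilon>0}\Big\{\varepsilon+\frac{W(\varepsilon)}{\sqrt n}\Big\}.
\]

\begin{thm}\label{thm1}
Let $\cF$ be a class of $[0,1]$-valued functions satisfying \textbf{(A1)}, and let $n\ge1$.

\textbf{(i)} If $Z_1,\ldots,Z_n$ are identically distributed and $W(\varepsilon)<\infty$, then $\E\Delta_n\le\varepsilon+3W(\varepsilon)v_n$.

\textbf{(ii)} We have
\begin{equation}
\frac{r_n}{12}-\frac1{4\sqrt n}\ \le\ \sup_{\mathcal S}\E\Delta_n\ \le\ 5r_n .
\end{equation}
\end{thm}

\begin{rmrk}
In particular, a bounded class has a distribution-free rate on $\mathcal S$ if and only if $W(\varepsilon)<\infty$ for all $\varepsilon>0$. The quantity $W(\varepsilon)^2$ plays the part that the VC dimension plays for i.i.d.\ data.
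The lower bound is a duality argument. Its closest precedents are the duality between limited independence and sandwiching polynomials \cite{Baz}, and the minimax argument that produces a distribution over statistical queries in \cite{Fel}.
\end{rmrk}

\section{Characterization of the learnable classes}\label{sec_char}
For classification, the finiteness of the whole function $W$ is decided by the single number $\omega(\cH)$.

\begin{thm}\label{thm2}
Let $\cH$ satisfy \textbf{(A1)}, set $\omega=\omega(\cH)$, and let $n\ge1$.

\textbf{(i)} If $\omega>0$, then every identically distributed sample satisfies
\begin{equation}
\E\Delta_n\le9\,v_n^{\,\omega^2/90}.
\end{equation}

\textbf{(ii)} If $\omega=0$, then for every decay rate $a$, and every learner $\widehat g_n$ with values in a class of VC dimension at most $V$, where $V\ge1$,
\begin{equation}
\sup_{\mathcal R(a)}\E\Delta_n\ge\frac12\qquad\text{and}\qquad\sup_{\mathcal R(a)}\E\,\cE(\widehat g_n)\ge\frac cV,
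\end{equation}
where $c>0$ is an absolute constant.
\end{thm}

\begin{Corol}\label{corol}
Under \textbf{(A1)}, the following statements are equivalent.
\begin{itemize}
\item[(a)] $\omega(\cH)>0$.
\item[(b)] There is $C<\infty$ such that $W(\varepsilon)\le C\varepsilon^{-C}$ for all $\varepsilon\in(0,1]$.
\item[(c)] $W(\varepsilon)<\infty$ for all $\varepsilon>0$.
\item[(d)] For every decay rate $a$, $\sup_{\mathcal A(a)}\E\Delta_n\to0$.
\item[(e)] For every decay rate $a$, every ERM satisfies $\sup_{\mathcal A(a)}\E\,\cE(\widehat h_n)\to0$.
\item[(f)] For some decay rate $a$ and some $n$, $\sup_{\mathcal R(a)}\E\Delta_n<1/2$.
\item[(g)] For some decay rate $a$, there are learners $\widehat g_n$ with values in a fixed class of finite VC dimension such that $\limsup_n\sup_{\mathcal R(a)}\E\,\cE(\widehat g_n)\le0$.
\end{itemize}
\end{Corol}

\begin{rmrk}
When large constant rectangles exist, as in Remark \ref{rk_ex}(b), a polynomial rate can be obtained by removing them repeatedly, as in the regularity lemma of \cite{CS}. The condition $\omega>0$ only provides a weak randomized test against one of the two labels. The proof of Theorem \ref{thm2}(i) repeats this test on successive conditional product measures. This yields a rule that is rarely wrong on \emph{every} input, and that rarely abstains under the product measure.
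\end{rmrk}

\section{Application to deep neural networks}\label{sec_dnn}
Fix a ReLU architecture on $\R^d$, $d\ge2$, with at least one hidden layer and with $u$ hidden units in total. Let $\cH$ be the class of classifiers $\ind\{F>0\}$, where $F$ is a network with this architecture and with arbitrary real weights and biases.

Each activation pattern contributes $u+1$ affine inequalities, and a single chain of units represents any open halfspace. Hence \textbf{(A2)} holds with $p=(u+1)2^u$. For \textbf{(A1)}, lower the output bias by $1/j$, round all parameters to rationals within $1/j^2$, and let $j\to\infty$.

\begin{thm}\label{thm3}
Assume that \textbf{(A1)} and \textbf{(A2)} hold. There are constants $C=C(d,p)$ and $c=c(d)>0$ such that the following holds for all $n\ge1$.

\textbf{(i)} $W(\varepsilon)\le C\varepsilon^{-(d-1)/2}$ for all $\varepsilon\in(0,1]$, and $\sup_{\mathcal S}\E\Delta_n\le Cn^{-1/(d+1)}$.

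\textbf{(ii)} Every learner with values in a class of VC dimension at most $V$, where $V\ge1$, satisfies
\[
\sup_{\mathcal S}\E\,\cE(\widehat g_n)\ge\frac cV\,n^{-1/(d+1)}.
\]

\textbf{(iii)} Every learner satisfies $\sup_{\mathcal S}\E\,\cE(\widehat g_n)\ge c\,n^{-1/d}/\log(n+1)$.
\end{thm}

Under \textbf{(A2)}, the VC dimension of $\cH$ is bounded in terms of $d$ and $p$. Since $\cE(\widehat h_n)\le2\Delta_n$, parts (i) and (ii) give
\begin{equation}
\sup_{\mathcal S}\E\Delta_n\ \asymp\ \sup_{\mathcal S}\E\,\cE(\widehat h_n)\ \asymp\ n^{-1/(d+1)},
\end{equation}
and ERM is minimax optimal among learners with values in $\cH$. For comparison, summing variances over $\varepsilon^{-D}$ ordinary brackets gives $n^{-1/(D+2)}$, where $D$ grows with the number of weights.

\section{Proofs of the main results}\label{sec_proofs}

\subsection{Auxiliary results}\label{sec_aux}
Besides the minimax theorem and the Azuma--Hoeffding inequality, we use four standard facts.
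\begin{itemize}
\item[\textbf{(F1)}] If every point of a convex set $K\subset\R^N$ has a coordinate at least $c$, then some probability vector $\pi$ satisfies $\langle\pi,x\rangle\ge c$ for all $x\in K$. (Separate $K$ from $(-\infty,c)^N$.)
\item[\textbf{(F2)}] (Grothendieck's inequality; see \cite{Pis}.) For a real matrix $(c_{ij})$ and vectors $u_i,u'_j$ in the unit ball of a Euclidean space, $|\sum c_{ij}\langle u_i,u'_j\rangle|\le2\max\sum c_{ij}s_is'_j$, where the maximum is over signs $s_i,s'_j\in\{-1,1\}$.
\item[\textbf{(F3)}] (See \cite{DL}.) For $k$ i.i.d.\ observations and a class of sets of VC dimension at most $V$, $V\ge1$, the expected uniform deviation is at most an absolute constant times $\sqrt{V/k}$.
\item[\textbf{(F4)}] (Partition theorem \cite{Mat}.) Let $d\ge2$ and $2\le q<N$ be integers. Any set of $N$ points of $\R^d$ can be partitioned into groups with sizes in $[q,2q)$ so that each affine function has non-constant sign (in $\{-,0,+\}$) on at most $C_d(N/q)^{1-1/d}$ groups.
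\end{itemize}

\begin{lem}\label{lem_groth}
Let $M$ be a random probability on a finite set $\cZ_0$, with mean $\bar P$, and let $v^2=\max_A\var(M(A))$.

\textbf{(i)} For every map $\phi$ from $\cZ_0$ to a Euclidean space, $\E\|M\phi-\bar P\phi\|^2\le8v^2\max_z\|\phi(z)\|^2$.

\textbf{(ii)} There is a probability $\pi$ on $\cZ_0$ such that $\var(Mf)\le8v^2\,\pi(f^2)$ for all $f:\cZ_0\to\R$.
\end{lem}

\begin{proof}
(i) Apply (F2) to $c_{zz'}=\cov(M(\{z\}),M(\{z'\}))$. For the sign vectors $s=2\ind_A-1$ and $s'=2\ind_B-1$, we have $\sum c_{zz'}s_zs'_{z'}=4\cov(M(A),M(B))\le4v^2$.

(ii) We may assume $v>0$. Let $K$ be the set of vectors $(\|\phi(z)\|^2)_{z\in\cZ_0}$, where $\phi$ ranges over the maps with $\E\|M\phi-\bar P\phi\|^2=1$. It is convex, as the direct sums $(\sqrt t\,\phi,\sqrt{1-t}\,\phi')$ show. By (i), each of its points has a coordinate at least $1/(8v^2)$. Apply (F1), and take $\phi$ to be a multiple of $f$.
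\end{proof}

All our lower bounds use the following process, in which a hidden distribution changes slowly.

\begin{lem}\label{lem_proc}
Let $M$ be a random probability on $\cZ$ with mean $\bar P$, and let $m\ge n$. There is a stationary process with marginal $\bar P$ and the following properties.
\begin{itemize}
\item[(a)] For $k\ge m$, $\alpha(k)=\rho(k)=0$. For all $k\ge1$, $\alpha(k)\le\sup_A\var(M(A))$.
\item[(b)] If $\var(Mf)\le\lambda^2\bar P(f^2)$ for all $f\in L^2(\bar P)$, then $\rho(k)\le\lambda$ for all $k\ge1$.
\item[(c)] There is an event $\Omega_0$, of probability at least $1-2n/m$ and defined without reference to $M$, given which $(Z_1,\ldots,Z_n)$ is distributed as an i.i.d.\ sample from a single draw of $M$.
\end{itemize}
\end{lem}

\begin{proof}
Let $(M_j)_{j\in\Z}$ be i.i.d.\ copies of $M$, and let $(U_j)_{j\in\Z}$ be i.i.d.\ uniform on $[0,1]$ and independent of them. Let $J_t$ be the index of the largest of $U_t,\ldots,U_{t+m-1}$. Given all these variables, draw the $Z_t$ independently, with $Z_t\sim M_{J_t}$. The process is stationary, each $M_{J_t}$ has the law of $M$, and $(Z_t)_{t\le0}$ is independent of $(Z_t)_{t\ge m}$.

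For $k\ge1$ and any square integrable function $U$ of $(Z_t)_{t\le0}$, conditional independence gives
\[
\cov\big(\ind_A(Z_0),\ind_B(Z_k)\big)=\cov\big(M_{J_0}(A),M_{J_k}(B)\big),\qquad\cov\big(U,f(Z_k)\big)=\cov\big(U,M_{J_k}f\big).
\]
The Cauchy--Schwarz inequality, with $f$ centered, yields (a) and (b).

Let $\Omega_0$ be the event that the largest of $U_1,\ldots,U_{n+m-1}$ has its index in $\{n,\ldots,m\}$. Its probability is $(m-n+1)/(m+n-1)\ge1-2n/m$. On this event $J_1=\cdots=J_n$, which proves (c).
\end{proof}

To a law $\Pi$ on $\cX\times\{0,1\}$, associate the signed measure $S=\Pi(\cdot\times\{1\})-\Pi(\cdot\times\{0\})$ on $\cX$. For every classifier $g$,
\begin{equation}\label{eq_risk}
\Pi\ell_g=\tfrac12-\tfrac12S(2g-1).
\end{equation}
To bound the excess risk from below, we hide the true signal among decoys, in the following setting. Let $(\Pi_\theta)$ be a measurable family of laws on $\cX\times\{0,1\}$, with signed measures $S_\theta$, and let $\Theta,\Theta_1,\ldots,\Theta_k$ be i.i.d.\ parameters. Suppose that for every $\theta$ there is $h_\theta\in\cH$ with
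\begin{equation}\label{eq_signal}
0<\gamma\le S_\theta(2h_\theta-1)\le\|S_\theta\|\le b.
\end{equation}
Let $M(\theta_1,\ldots,\theta_k)$ be a law on $\cX\times\{0,1\}$ that is symmetric in its arguments, and let $m=\lceil8nb/\gamma\rceil$. For a fixed $\theta$, denote by $Z^\theta$ the process of Lemma \ref{lem_proc} built from the random probability $M(\theta,\Theta_2,\ldots,\Theta_k)$.

\begin{lem}\label{lem_hide}
Let $\widehat g_n$ be a learner with values in a class $\cG$.

\textbf{(i)} If $\widehat g_n$ is applied to $Z^{\Theta_1}$, then
\[
\E\,S_{\Theta_1}(2\widehat g_n-1)\le\Gamma_k+\frac\gamma4,\qquad\text{where}\quad\Gamma_k=\E\sup_{g\in\cG}\Big|\frac1k\sum_{i=1}^kS_{\Theta_i}(2g-1)\Big|.
\]

\textbf{(ii)} There is an absolute constant $C_0$ with the following property. If $\cG$ has VC dimension at most $V$, $k=\lceil16C_0^2b^2V/\gamma^2\rceil$ and $M(\theta_1,\ldots,\theta_k)=k^{-1}\sum_i\Pi_{\theta_i}$, then the supremum of $\E\,\cE(\widehat g_n)$ over the processes $Z^\theta$ is at least $\gamma/(4k)-2\|\E S_\Theta\|$.
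\end{lem}

\begin{proof}
(i) Given $\Omega_0$, the sample is i.i.d.\ from $M(\Theta_1,\ldots,\Theta_k)$, with $\Theta_1,\ldots,\Theta_k$ i.i.d. By symmetry, the $k$ pairs $(\Theta_i,\widehat g_n)$ then have the same law. So the conditional expectation of $S_{\Theta_1}(2\widehat g_n-1)$ equals that of $k^{-1}\sum_iS_{\Theta_i}(2\widehat g_n-1)$, which is at most $\Gamma_k$. The complement of $\Omega_0$ contributes at most $2nb/m\le\gamma/4$.

(ii) Put $e=\|\E S_\Theta\|$. Given $\Theta_i$, with probability $\|S_{\Theta_i}\|/b$ draw $X'_i$ from the normalized measure $|S_{\Theta_i}|$, and let $s_i$ be the sign of $S_{\Theta_i}$ at $X'_i$. Otherwise set $s_i=0$ and let $X_i'$ be a fixed point. The pairs $(X'_i,s_i)$ are i.i.d., and
\[
S_{\Theta_i}(2g-1)=b\,\E\big[s_i(2g(X'_i)-1)\mid\Theta_i\big].
\]
Jensen's inequality and (F3), applied to the sets $\{s=\pm1,\ g(x)=1\}$, give $\Gamma_k\le e+C_0b\sqrt{V/k}\le e+\gamma/4$.

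The marginal law of $Z^\theta$ has signed measure $k^{-1}S_\theta+(1-k^{-1})\E S_\Theta$. By \eqref{eq_risk}, under this law,
\[
\cE(g)\ge R(g)-R(h_\theta)\ge\frac{\gamma-S_\theta(2g-1)}{2k}-e.
\]
Averaging over $\theta=\Theta_1$ and using (i), we obtain at least $(\gamma/2-e)/(2k)-e\ge\gamma/(4k)-2e$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\textbf{(i)} By \textbf{(A1)} and monotone convergence, it suffices to bound the deviation over a finite subclass. Given $\eta>0$, partition $\cZ$ into finitely many measurable cells on which each function of the subclass varies by at most $\eta$. Replace each observation by a fixed point of its cell. This changes $\Delta_n$ by at most $2\eta$ and does not increase $v_n$. We may therefore assume that $P$ has finite support.

Take $W>W(\varepsilon)$, with $\phi$ and $f^\pm$ as in Definition \ref{def_W}. Almost surely, for all $f$,
\[
P_nf-Pf\le P_nf^+-Pf^++\varepsilon\le W\|P_n\phi-P\phi\|+\varepsilon,
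\]
and $f^-$ gives the same bound for $Pf-P_nf$. Lemma \ref{lem_groth}(i) with $M=P_n$ yields $\E\|P_n\phi-P\phi\|\le3v_n$, which proves (i).

\medskip

\noindent\textbf{(ii)} The upper bound follows from (i) and $v_n\le3/(2\sqrt n)$. For the lower bound, set
\[
U_n=\sup_{\mathcal S}\E\Delta_n,\qquad\delta=\frac1{2\sqrt n},\qquad\varepsilon=2U_n+\delta.
\]
Fix a probability $P$ with finite support $\cZ_0$. For a probability $Q$ on $\cZ_0$, put $D(Q)=\sup_{f\in\cF}|Qf-Pf|$.

\medskip

\noindent\textbf{Step 1}: a bound for random probabilities.
Let $M$ be a random probability on $\cZ_0$ taking finitely many values, and let $t=\max_A\E(M(A)-P(A))^2$. We claim that
\begin{equation}\label{eq_step1}
\E D(M)\le\varepsilon+\varepsilon t/\delta^2 .
\end{equation}
Suppose first that $t\le\delta^2$. The process of Lemma \ref{lem_proc} with $m=4n$ satisfies $\sum_k\alpha(k)\le m\delta^2=1$, so it belongs to $\mathcal S$. Its marginal $\bar P$ satisfies $|\bar P(A)-P(A)|\le\delta$ for all $A$, hence $|\bar Pf-Pf|\le\delta$ for all $f\in\cF$. Conditioning on $\Omega_0$ and using Jensen's inequality,
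\[
U_n\ge\tfrac12\,\E\sup_{f\in\cF}|Mf-\bar Pf|\ge\tfrac12\big(\E D(M)-\delta\big).
\]
That is, $\E D(M)\le\varepsilon$. If $t>\delta^2$, apply this to the random probability that equals $M$ with probability $\delta^2/t$ and $P$ otherwise. We get $\E D(M)\le\varepsilon t/\delta^2$, and \eqref{eq_step1} follows.

\medskip

\noindent\textbf{Step 2}: the feature map.
To each $Q$, associate the vector indexed by the sets $A\subset\cZ_0$ with coordinates
\[
\varepsilon+\frac{\varepsilon}{\delta^2}\big(Q(A)-P(A)\big)^2-D(Q).
\]
By \eqref{eq_step1}, every convex combination of these vectors has a nonnegative coordinate. Let $(\pi_A)$ be the probability vector given by (F1), and set $\phi(z)=(\sqrt{\pi_A}\,\ind_A(z))_A$. Then $\|\phi(z)\|\le1$, and
\begin{equation}\label{eq_step2}
D(Q)\le\varepsilon+\frac\varepsilon{\delta^2}\|Q\phi-P\phi\|^2\qquad\text{for every }Q.
\end{equation}

\noindent\textbf{Step 3}: the brackets.
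Fix $f\in\cF$ and define
\[
\Lambda(Q,w)=Qf-Pf-\langle w,Q\phi-P\phi\rangle+\frac{\delta^2}{4\varepsilon}\|w\|^2 .
\]
By \eqref{eq_step2}, $\min_w\Lambda(Q,w)\le\varepsilon$ for every $Q$. The function $\Lambda$ is affine in $Q$, which ranges over a simplex, and it is convex and coercive in $w$. By the minimax theorem, a single $w$ satisfies $\Lambda(Q,w)\le\varepsilon$ for all $Q$. Taking $Q=P$ gives $\|w\|\le2\varepsilon/\delta$. Taking point masses gives
\[
f\le f^+:=Pf+\varepsilon+\langle w,\phi-P\phi\rangle\quad\text{on }\cZ_0 .
\]
The same argument applied to $-f$ produces $f^-$, with $P(f^+-f^-)=2\varepsilon$.

Since $P$ was arbitrary, $W(2\varepsilon)\le2\varepsilon/\delta=4\varepsilon\sqrt n$. Hence $r_n\le6\varepsilon=12U_n+3/\sqrt n$. \qed

\subsection{Proof of Theorem \ref{thm2}}
\textbf{(i)} The bound is trivial if $v_n=0$ or $v_n>1/16$, so assume $0<v_n\le1/16$. As before, it suffices to treat a finite subclass $\cH_0$. Replace each input by a fixed point of its atom in the finite algebra generated by $\cH_0$. The inputs then lie in a finite set $\cX_0$, $\Delta_n$ is unchanged, and the rectangle bound \eqref{eq_cut} below holds with the original $v_n$.

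\medskip

\noindent\textbf{Step 1}: reduction to a pair of variables.
Choose $(h^*,j^*)\in\cH_0\times\{0,1\}$, as a function of the sample, so that $\Delta_n=(-1)^{j^*}(P_n\ell_{h^*}-P\ell_{h^*})$. Let $I$ be uniform on $\{1,\ldots,n\}$ and independent of the sample. Let $Q$ be the joint law of $Z_I$ and $(h^*,j^*)$, and let $Q'$ be the product of these two marginals. With $\oplus$ denoting addition modulo 2, put $L(x,y;h,j)=h(x)\oplus y\oplus j$. Then
\begin{equation}\label{eq_cut}
\E\Delta_n=Q(L)-Q'(L),\qquad|(Q-Q')(A\times B)|=\big|\cov\big(P_n(A),\ind_B(h^*,j^*)\big)\big|\le v_n .
\end{equation}
Let $\mu$ and $\nu$ be the laws of the input of $Z_I$ and of $h^*$. Shrink $\cX_0$ and $\cH_0$ to their supports.

\medskip

\noindent\textbf{Step 2}: a weak test.
For a nonempty rectangle $K\subset\cX_0\times\cH_0$, let $\pi_K$ be $\mu\otimes\nu$ conditioned on $K$. This is again a product measure. By Definition \ref{def_omega}, there is a label $b_K\in\{0,1\}$ such that every probability carried by $\{(x,h):h(x)=b_K\}$ is at cut distance at least $\omega$ from $\pi_K$. By (F1), there is a random triple $(s,A,B)$, with $s\in\{-1,1\}$, $A\subset\cX_0$ and $B\subset\cH_0$, such that
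\begin{equation}\label{eq_test}
\E\big[s\big(\ind_{A\times B}(x,h)-\pi_K(A\times B)\big)\big]\ge\omega\qquad\text{whenever }h(x)=b_K .
\end{equation}
If no pair has the label $b_K$, any triple will do.

\medskip

\noindent\textbf{Step 3}: amplification.
Fix an integer $T\ge1$. For each $t\le T$ and each nonempty rectangle $K$, draw an independent copy of the triple attached to $K$. Call this collection the seed.

On an input $(x,h)$, start from $K_0=\cX_0\times\cH_0$. At round $t=1,\ldots,T$, let $(s_t,A_t,B_t)$ be the triple indexed by $(t,K_{t-1})$, and set
\[
b_t=b_{K_{t-1}},\qquad\xi_t=s_t\big(\ind_{A_t\times B_t}(x,h)-\pi_{K_{t-1}}(A_t\times B_t)\big)\in[-1,1].
\]
The sets $A_t$ and $B_t$ cut $K_{t-1}$ into at most four rectangles. Let $K_t$ be the one that contains $(x,h)$.

For $b\in\{0,1\}$, let $N_b$ be the number of rounds with $b_t=b$, and let $\Sigma_b$ be the sum of the $\xi_t$ over these rounds. Let $b^*$ be the smallest label with $N_{b^*}\ge T/2$. If $\Sigma_{b^*}<\omega T/4$, the procedure guesses that $h(x)=1-b^*$. Otherwise it abstains. Put $\eta=\exp(-\omega^2T/32)$. The procedure has two properties.

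\emph{On every fixed input, a wrong guess has probability at most $\eta$.} Let $b=h(x)$. By \eqref{eq_test}, the conditional mean of $\xi_t$ given the earlier rounds is at least $\omega$ when $b_t=b$. A wrong guess requires $b^*=b$ and $\Sigma_b<\omega T/4$, hence
\[
\sum_{t=1}^T\ind\{b_t=b\}\big(\xi_t-\E[\xi_t\mid\text{earlier rounds}]\big)\le\Sigma_b-\omega N_b<-\frac{\omega T}4 .
\]
The summands are martingale differences, each confined to a predictable interval of length $2$. The Azuma--Hoeffding inequality bounds the probability of this event by $\eta$.

\emph{On an input drawn from $\mu\otimes\nu$, abstention has probability at most $2\eta$.} Condition on the seed. Given the earlier rounds, the input has law $\pi_{K_{t-1}}$, so $\xi_t$ has conditional mean zero. By the same inequality, each of the two events $\{\Sigma_b\ge\omega T/4\}$ has probability at most $\eta$.

\medskip

\noindent\textbf{Step 4}: conclusion.
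Let $L^+(x,y;h,j)$ equal $1$ if the procedure abstains, and $(\text{guess})\oplus y\oplus j$ otherwise. Let $\bar L$ be the average of $L^+$ over the seed. The two properties above give
\[
L\le\bar L+\eta\ \text{ everywhere},\qquad Q'(\bar L)\le Q'(L)+3\eta.
\]
For a fixed seed, $L^+$ depends only on $(K_T,y,j)$. It is therefore the indicator of a disjoint union of at most $4^{T+1}$ rectangles in the variables $(x,y)$ and $(h,j)$. By \eqref{eq_cut}, $Q(\bar L)\le Q'(\bar L)+4^{T+1}v_n$. Combining these bounds,
\[
\E\Delta_n\le4\eta+4^{T+1}v_n .
\]
Take $T=\lfloor\log_{16}(1/v_n)\rfloor\ge1$. Then $4^{T+1}v_n\le4\sqrt{v_n}$. Since $32\log16<90$ and $\omega\le1$, we also have $\eta\le e^{1/32}v_n^{\omega^2/90}$. This proves (i).

\medskip

\noindent\textbf{(ii)} Fix $\delta\in(0,1/16)$, and take $\mu,\nu,Q_0,Q_1$ as in Definition \ref{def_omega} with $\|Q_b-\mu\otimes\nu\|_\square\le\delta$. Draw a fair bit $Y$, then $(X,\Theta)\sim Q_Y$, and set $Z=(X,Y)$. Thus $\Theta$ is a random element of $\cH$, and $\Theta(X)=Y$ almost surely.

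Let $P^\circ$ be the product of $\mu$ and the uniform law on $\{0,1\}$. For all $A,B$, the probability of $\{Z\in A,\ \Theta\in B\}$ is within $\delta$ of $P^\circ(A)\nu(B)$. Applying this also to the two marginals, we get
\[
|\cov(\ind_A(Z),\ind_B(\Theta))|\le3\delta.
\]
Let $\Pi^\circ_\theta$ be the law of $Z$ given $\Theta=\theta$, for $\theta$ in the support of $\Theta$. Choosing $B=\{\theta:\Pi^\circ_\theta(A)>\E\Pi^\circ_\Theta(A)\}$ shows that
\[
\var(\Pi^\circ_\Theta(A))\le\E\big|\Pi^\circ_\Theta(A)-\E\Pi^\circ_\Theta(A)\big|\le6\delta .
\]
Let $\pi$ be the probability given by Lemma \ref{lem_groth}(ii) for $\Pi^\circ_\Theta$, and set
\[
\Pi_\theta=(1-\sqrt\delta)\,\Pi^\circ_\theta+\sqrt\delta\,\pi,\qquad\bar P=\E\Pi_\Theta .
\]
Then, for all $f$ and $\theta$,
\begin{equation}\label{eq_three}
\var(\Pi_\Theta f)\le48\sqrt\delta\,\bar P(f^2),\qquad\Pi_\theta\ell_\theta\le\sqrt\delta,\qquad\|\E S_\Theta\|\le3\sqrt\delta .
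\end{equation}
The first bound uses $\bar P\ge\sqrt\delta\,\pi$, and the second uses $\Theta(X)=Y$. For the third, the first marginals of $Q_0$ and $Q_1$ are each within $2\delta$ of $\mu$ in the norm $\|\cdot\|$, so $\|\E S_\Theta\|\le2\delta+\sqrt\delta$.

\emph{Uniform deviation.} Fix $m\ge2n$ and apply Lemma \ref{lem_proc} to $M=\Pi_\Theta$. The process belongs to $\mathcal R(a)$ once $7\delta^{1/4}\le\min_{k<m}a_k$. By \eqref{eq_risk} and \eqref{eq_three}, every classifier has risk at least $1/2-2\sqrt\delta$ under $\bar P$. Given $\Omega_0$, the hidden classifier has expected empirical risk at most $\sqrt\delta$. So, for small $\delta$,
\[
\E\Delta_n\ge(1-2n/m)\big(1/2-3\sqrt\delta\big).
\]
Let $\delta\to0$, and then $m\to\infty$.

\emph{Excess risk.} Condition \eqref{eq_signal} holds with $h_\theta=\theta$, $\gamma=1/2$ and $b=1$. In Lemma \ref{lem_hide}(ii), $m=16n$ and $k=\lceil64C_0^2V\rceil$ do not depend on $\delta$. The marginal $P_\theta$ of $Z^\theta$ dominates $(1-1/k)\bar P$, so
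\[
\var\big(M(\theta,\Theta_2,\ldots,\Theta_k)f\big)=\frac{k-1}{k^2}\var(\Pi_\Theta f)\le48\sqrt\delta\,P_\theta(f^2).
\]
All the processes $Z^\theta$ therefore belong to $\mathcal R(a)$ for small $\delta$. The lemma gives the lower bound $1/(8k)-6\sqrt\delta$, and it remains to let $\delta\to0$. \qed

\subsection{Proof of Corollary \ref{corol}}
Assume (a). Theorems \ref{thm2}(i) and \ref{thm1}(ii) give $r_n\le Cn^{-\omega^2/180}$ with an absolute constant $C$. So $r_n<\varepsilon$ for some $n$ that is polynomial in $1/\varepsilon$. Since $W$ is nonincreasing, $r_n<\varepsilon$ implies $W(\varepsilon)\le\varepsilon\sqrt n$. This proves (b), which implies (c).

Theorem \ref{thm1}(i) and \eqref{eq_vn} show that (c) implies (d). Since $\cE(\widehat h_n)\le2\Delta_n$ and $\mathcal R(a)\subset\mathcal A(a)$, (d) implies (e) and (f). Under (e), $\cH$ is learnable from i.i.d.\ data and thus has finite VC dimension, so (g) holds with $\widehat g_n=\widehat h_n$. Finally, each of (f) and (g) implies (a) by Theorem \ref{thm2}(ii). \qed

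\subsection{Proof of Theorem \ref{thm3}}
\textbf{(i)} In this part, $C$ denotes constants depending only on $d$ and $p$. Fix a probability $P$ with finite support $\cZ_0$ and an integer $r\ge2$.

\medskip

\noindent\textbf{Step 1}: splitting the atoms.
The class $\cH$ has finitely many restrictions to the inputs in $\cZ_0$. Choose one classifier for each restriction. Shift the constants in its $p$ inequalities slightly, so that their truth values on these inputs are unchanged and no input lies on a boundary. Each of the resulting classifiers is constant near each input.

Take $K\ge\max(|\cZ_0|,2r)$. Replace each $z=(x,y)\in\cZ_0$ by $\lceil KP(\{z\})\rceil$ points close to $x$, which carry the label $y$ and share the mass $P(\{z\})$ equally. Choose all these points distinct. We obtain a set $X_0\subset\R^d$ of $N\in[K,2K]$ points, each of mass at most $1/K$. It suffices to build brackets for this new measure: averaging the feature map over the copies of each $z$ then gives brackets for $P$, with the same norms and the same accuracy.

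\medskip

\noindent\textbf{Step 2}: a hierarchy of representatives.
Apply (F4) to $X_0$ with $q=\lceil N/r\rceil$. This gives at most $r$ groups, each of mass at most $6/r$. Let $X_1$ consist of one representative of each group. For a classifier $h$, let $J_h\subset X_1$ be the set of representatives of the groups on which $h$ is not constant. By (F4) and \textbf{(A2)}, $|J_h|\le Cr^{1-1/d}$.

As long as $|X_j|\ge3$, apply (F4) to $X_j$ with $q=2$, and let $X_{j+1}$ consist of one representative of each group. Then $|X_j|\le r2^{1-j}$ for $j\ge1$, and the construction stops at a level $J$ with $|X_J|\le2$. Let $\pi_j:X_0\to X_j$ send a point to its representative at level $j$. By telescoping,
\[
h(\pi_1x)=\sum_{j=1}^Ju_j(\pi_jx).
\]
Here $u_J=h$ on $X_J$, and for $j<J$ the function $u_j$ on $X_j$ is the difference between $h$ at a point and $h$ at its representative in $X_{j+1}$. Each $u_j$ takes values in $\{-1,0,1\}$ and has at most $C(r2^{-j})^{1-1/d}$ nonzero entries. A multiscale decomposition of this kind is used for private halfspace counting in \cite{MN}.

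\medskip

\noindent\textbf{Step 3}: the brackets.
Let $\lambda_j=2^{-j/8}/3$, so that $\sum_{j\ge1}\lambda_j^2\le1$. With $e_v$ denoting the coordinate vectors of $\R^{X_j}$, set
\[
\phi_0(x)=(\lambda_je_{\pi_jx})_{1\le j\le J},\qquad w_h=(u_j/\lambda_j)_{1\le j\le J}.
\]
Then $\|\phi_0(x)\|\le1$ and $\langle w_h,\phi_0(x)\rangle=h(\pi_1x)$. Since $1-1/d\ge1/2$,
\[
\|w_h\|^2\le Cr^{1-1/d}\sum_{j\ge1}2^{j/4-j/2}\le Cr^{1-1/d}.
\]
As $\ell_h(x,y)=y+(1-2y)h(x)$, the loss $\ell_h$ lies between the two functions
\[
f^\pm(x,y)=y+(1-2y)\langle w_h,\phi_0(x)\rangle\pm\ind\{\pi_1x\in J_h\}.
\]
These are linear in the feature $\phi(x,y)=3^{-1/2}\big(y,\,(1-2y)\phi_0(x),\,e_{\pi_1x}\big)$, whose norm is at most one. Their coefficient vectors have squared norm at most $Cr^{1-1/d}$. The mean of $f^+-f^-$ is at most $12|J_h|/r\le Cr^{-1/d}$.

Taking $r$ of order $\varepsilon^{-d}$ gives $W(\varepsilon)\le C\varepsilon^{-(d-1)/2}$. Theorem \ref{thm1} with $\varepsilon=n^{-1/(d+1)}$ completes the proof of (i).

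\medskip

\noindent\textbf{(ii)} From now on, constants depend only on $d$. We perturb pure noise inside a thin random slab. The perturbation is a ridge function with vanishing moments, as in the ridgelet transform of \cite{Can}.

Subtract from the sign function on $[-1,1]$ its $L^2$ projection onto the polynomials of degree less than $d$. Multiply the result by a positive constant so that it is bounded by one, and extend it by zero. The function $\psi$ so obtained is odd, its moments of order less than $d$ vanish, and $\int\psi(s)\,\mathrm{sign}(s)\,ds>0$. Its Fourier transform satisfies $|\widehat\psi(s)|\le C\min(1,|s|^d)$, and therefore $|\widehat\psi(s)|^2\le C|s|^{d-1}$ for all $s$.

Let $\mu$ be the standard Gaussian law on $\R^d$. Let $\Theta$ be uniform on $\mathbb S^{d-1}\times[-1,1]$. For a small width $\sigma>0$ and $\theta=(u,t)$, set
\[
\psi_\theta(x)=\psi\Big(\frac{\langle u,x\rangle-t}\sigma\Big),\qquad h_\theta(x)=\ind\{\langle u,x\rangle>t\}.
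\]
Under $\Pi_\theta$, let $X\sim\mu$ and $\E[2Y-1\mid X]=\psi_\theta(X)$. Then $S_\theta=\psi_\theta\,\mu$ and $\|S_\theta\|\le2\sigma/\sqrt{2\pi}\le\sigma$. Let $\varphi$ be the standard normal density, which is Lipschitz and bounded below on $[-1,1]$. For small $\sigma$,
\[
S_\theta(2h_\theta-1)=\sigma\int\psi(s)\,\mathrm{sign}(s)\,\varphi(t+\sigma s)\,ds\ge c_1\sigma
\]
with $c_1>0$. So \eqref{eq_signal} holds with $\gamma=c_1\sigma$ and $b=\sigma$, and $m=\lceil8n/c_1\rceil$. Since $\psi_{-\theta}=-\psi_\theta$, we have $\E\psi_\Theta(x)=0$ for every $x$, and $\E S_\Theta=0$.

We next bound the variances. Let $|f|\le1$, and let $F$ be the product of $f$ and the density of $\mu$. The Fourier transform of $t\mapsto S_{(u,t)}(f)$, $t\in\R$, has modulus $\sigma|\widehat\psi(\sigma s)|\,|\widehat F(su)|$ at frequency $s$. Plancherel's identity in $\R$, polar coordinates, and Plancherel's identity in $\R^d$ give
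\begin{equation}\label{eq_ridge}
\E\,S_\Theta(f)^2\le C\sigma^{d+1}\int_{\mathbb S^{d-1}}\int_\R|\widehat F(su)|^2|s|^{d-1}\,ds\,du\le C\sigma^{d+1}\|F\|_{L^2}^2\le C\sigma^{d+1}.
\end{equation}
For a measurable $A\subset\R^d\times\{0,1\}$, put $f_A(x)=\ind_A(x,1)-\ind_A(x,0)$. Then $\Pi_\theta(A)-\frac12S_\theta(f_A)$ does not depend on $\theta$. Hence $\var(\Pi_\Theta(A))\le C\sigma^{d+1}$, and the same bound holds for the mixtures of Lemma \ref{lem_hide}(ii).

By Lemma \ref{lem_proc}(a), each process $Z^\theta$ has $\sum_j\alpha(j)\le Cm\sigma^{d+1}$. It belongs to $\mathcal S$ if $\sigma=c_2n^{-1/(d+1)}$ with $c_2$ small enough. Lemma \ref{lem_hide}(ii), in which $k\le CV$, now gives the lower bound $c_1\sigma/(4k)$. This proves (ii).

\medskip

\noindent\textbf{(iii)} We keep this notation, and use enough decoys for their slabs to overlap. Set
\[
K=16/c_1^2,\qquad k=\lceil K/\sigma\rceil,\qquad\tau^{-1}=(2d+4)\log(1/\sigma).
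\]
Under $M(\theta_1,\ldots,\theta_k)$, let $X\sim\mu$, and let $\E[2Y-1\mid X=x]$ be $\tau\sum_i\psi_{\theta_i}(x)$ clipped to $[-1,1]$. Write this regression function as $\tau\sum_i\psi_{\theta_i}(x)+\zeta(x)$.

Fix $\theta_1=\theta$ and $x$. Let $N(x)$ be the number of indices $i\ge2$ with $\psi_{\Theta_i}(x)\ne0$. Each index is counted with probability at most $\sigma$, so $\E e^{N(x)}\le e^{2K}$. We have $|\zeta(x)|\le k$, and $\zeta(x)=0$ unless $N(x)\ge\tau^{-1}-1$. By Markov's inequality,
\begin{equation}\label{eq_clip}
\E\,\zeta(x)^2\le k^2e^{2K+1}\sigma^{2d+4}\le C\sigma^{2d+2}.
\end{equation}
By \eqref{eq_ridge}, \eqref{eq_clip} and the independence of the decoys,
\[
\var\big(M(\theta,\Theta_2,\ldots,\Theta_k)(A)\big)\le Ck\sigma^{d+1}+C\sigma^{2d+2}\le C\sigma^d .
\]
So every process $Z^\theta$ belongs to $\mathcal S$ if $\sigma=c_3n^{-1/d}$ with $c_3$ small enough.

By \eqref{eq_clip}, the regression function of the marginal law of $Z^\theta$ is uniformly within $C\sigma^{d+1}$ of $\tau\psi_\theta$. By \eqref{eq_risk}, every classifier $g$ then satisfies
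\begin{equation}\label{eq_last}
\cE(g)\ge\frac\tau2\big(\gamma-S_\theta(2g-1)\big)-C\sigma^{d+1}.
\end{equation}
Let $\cG$ be the class of all measurable classifiers. The variables $\psi_{\Theta_i}(x)$ are independent and centered, with second moment at most $\sigma$. Hence
\[
\Gamma_k=\E\int\Big|\frac1k\sum_{i=1}^k\psi_{\Theta_i}\Big|\,d\mu\le\sqrt{\frac\sigma k}\le\frac\sigma{\sqrt K}=\frac\gamma4 .
\]
Average \eqref{eq_last} over $\theta=\Theta_1$ with $g=\widehat g_n$, and apply Lemma \ref{lem_hide}(i). For $c_3$ small enough,
\[
\sup_{\mathcal S}\E\,\cE(\widehat g_n)\ge\frac{\tau\gamma}4-C\sigma^{d+1}\ge\frac{c\,\sigma}{\log(1/\sigma)},
\]
which proves (iii). \qed

\end{document}
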